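# I/O AND SEEK COMPLEXITIES OF MATRIX TRANSPOSITION WHEN ENTRIES MAY BE ROTATED AND ADDED

Claude

*Autonomous unpublished manuscript*

## Abstract

The known superlinear lower bounds for matrix transposition in external memory either forbid arithmetic on the entries or depend on a conjecture about network coding. We prove lower bounds that allow arithmetic. Words are exact real numbers, and in-core computations are arbitrary differentiable maps. The bounds depend on the *expansion* of an algorithm, which measures how much its steps can enlarge volumes. Moves and orthogonal transformations have zero expansion, and an addition has constant expansion.

Suppose that an $N\times N$ matrix is transposed out of place with a main memory of $M\le N^2$ words, moving at most $D$ words and making at most $S$ seeks. Let $X$ and $Y$ be the smaller and the larger of $D$ and $SM$, and let

$$K=1+\frac{\log\min\{M,N^2/M\}}{\log(2Y/X)}.$$

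We show that expansion $hN^2$ implies $X=\Omega(2^{-32h}KN^2)$. Thus the classical I/O bound survives any number of rotations together with $O(N^2)$ additions. If the memory holds a constant number of blocks and the in-core maps have bounded derivatives, then $\Omega(\log\log\min\{M,N^2/M\})$ passes are necessary.

When $N$ and the block size are powers of two, $X=O(KN^2)$ is sufficient. This determines the whole trade-off between seeks and data movement for bounded $h$. The bound on $h$ cannot be dropped: by adapting a recent network of OpenAI, we obtain $X=O(K^{1-10^{-6}}N^2)$ with linear arithmetic.

## 1 Introduction

An out-of-core (OOC) algorithm pays for the data it moves, and it pays again whenever it repositions the disk head. Mohanty [11] analyses matrix computations under both measures, and calls the number of blocks moved per seek the *data locality ratio*. His algorithms for transposition and multiplication have ratio $O(\sqrt M/B)$, and his Conclusions ask whether larger ratios are possible.

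Larger ratios are easy to obtain if more data is moved. The difficulty is to show how much more must be moved. The usual arguments follow each entry from its initial place to its final place. They fail as soon as two entries are added or rotated together, and such operations turn out to be able to reduce the cost.

### 1.1 The External Memory Model

We use the model of Aggarwal and Vitter [3], with the seeks of [11]. Every cell holds a real number. The main memory has $M$ cells and a disk block has $B$ cells. The input occupies $n$ consecutive disk cells, and the output occupies $n$ consecutive cells in other blocks. All cells outside the input are initially zero.

We assume throughout that $4B\le M\le n$. For transposition, $n=N^2$ and both matrices are in row major order. Logarithms are to base 2.

There are three kinds of steps.

- A *computation* replaces the contents of the main memory by any function of them.
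- A *read* selects a block and $B$ memory cells, and sets those cells to zero. Each word of the block is then copied to its memory cell, moved there (leaving zero behind), or skipped.
- A *write* is the same with the roles of the block and the memory cells exchanged.

Reads and writes are I/Os, and each counts as $B$ words moved. An I/O needs a *seek* unless its block is the block of the preceding I/O or the next block on the disk. The I/Os from one seek up to the next form a *run*.

An algorithm *meets the budget* $(D,S)$, where $SB\le D$, if it moves at most $D$ words and makes at most $S$ seeks. We write

$$X=\min\{D,SM\},\qquad Y=\max\{D,SM\},\qquad \mu=\min\{M,n/M\},$$

$$K=1+\frac{\log\mu}{\log(2Y/X)}.$$

An input is *regular* if all nearby inputs lead to the same sequence of steps, and every computation is differentiable at the state that it receives. Our lower bounds concern the costs on a regular input. For a linear algorithm that does not branch on the entries, every input is regular.

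For a matrix $J$ with singular values $\sigma_j$, let

$$\chi(J)=\sum_j\log\max\{1,\sigma_j\}.$$

The *expansion* of an algorithm is the sum of $\chi(J)$ over the Jacobians $J$ of all its steps. We denote it by $hn$.

Rotations, Householder transformations and moves have zero expansion. A copy or an addition has expansion less than 1. An algorithm that only moves and copies entries can be given zero expansion at no cost, by retaining only the copies that lead to the output.

### 1.2 Earlier Work on OOC Transposition

Floyd [8] and Aggarwal and Vitter [3] determine the I/O complexity of transposition when entries are indivisible. For square matrices it is $\Theta(K_0n/B)$, where

$$K_0=1+\frac{\log\mu}{\log(2M/B)}.$$

Multi-pass transposition goes back to Eklundh [6] and Floyd. A model that rewards long contiguous transfers is studied in [2].

Removing the indivisibility assumption is posed as a problem in [3]. Adler et al. [1] and Farhadi et al. [7] obtain superlinear bounds without it, assuming the network coding conjecture. On the other hand, OpenAI's work on integer multiplication [12] shows that a linear network can rearrange arrays on tapes at less than the usual logarithmic overhead.

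The lower bounds closest to ours in method count arithmetic operations. Morgenstern [10] bounds the growth of determinants in circuits with bounded coefficients; this gives nothing for an orthogonal matrix. Ailon treats the normalised Fourier transform with unitary gates [4], and shows that faster in-place algorithms must overflow or underflow in many directions [5]. His entropy function vanishes on permutation matrices.

Our proof combines a volume bound of Morgenstern's kind with a conservation law for derivatives. Using a determinant to limit the number of extreme singular values is also the key step in Lück's approximation theorem [9].

### 1.3 Contributions of this Paper

Our main result is the following lower bound.

**Theorem 1.** *There is an absolute constant $c>0$ such that, if a transposition algorithm meets the budget $(D,S)$ and has expansion $hn$ on a regular input, then*

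$$X\ \ge\ c\,2^{-32h}\,K\,n.$$

The next theorem shows that this is tight for bounded $h$, and that some dependence on $h$ is unavoidable.

**Theorem 2.** *Let $N$ and $B$ be powers of two, and let $\theta=1-10^{-6}$. There is an absolute constant $C$ with the following properties.*

*(a) If $X\ge CKn$, then transposition can be done within the budget using moves alone.*

*(b) If $X\ge CK^\theta n$, then it can be done within the budget by a linear algorithm whose expansion is at most the number of words it moves.*

The trade-off is symmetric in $D$ and $SM$. Extra seeks reduce data movement at the same rate at which extra data movement reduces seeks.

If seeks are ignored, we obtain Table 1. A pass here means $n/B$ I/Os.

**Table 1:** The number of passes for transposition. The upper bounds assume that $N$ and $B$ are powers of two.

| Algorithms allowed | Lower bound | Upper bound |
|---|---|---|
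| Indivisible entries [3, 8] | $\Omega(K_0)$ | $O(K_0)$ |
| Expansion $O(n)$ | $\Omega(K_0)$ | $O(K_0)$ |
| Expansion $O(1)$ per word moved | $\Omega(\log(1+K_0))$ | $O(K_0^\theta)$ |

As far as we know, the last row is the first unconditional superlinear bound for a class of transposition algorithms in which the bound of [3, 8] fails.

For zero expansion we also find the exact exponent of the data locality ratio.

**Theorem 3.** *Fix an integer $k\ge1$ and a number $\varepsilon>0$, and let $N\ge M$. A transposition algorithm that has zero expansion and moves at most $(2k+2-\varepsilon)n$ words on a regular input makes $\Omega(n/M^{k/(k+1)})$ seeks. If $N$ and $B$ are powers of two and $M\ge2B^2$, then this number of seeks is attained with $2kn$ words moved.*

Under these conditions, the ratio $\sqrt M/B$ of [11] cannot be improved until the data movement is essentially doubled. It then jumps to $M^{2/3}/B$.

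We do not obtain a superlinear bound for algorithms of unlimited expansion, or for algorithms that operate on the bits of the entries.

### 1.4 Organisation of this Paper

Section 2 collects the properties of $\chi$. Section 3 presents the algorithms, and Section 4 proves the lower bounds.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 2.1.** *For matrices of compatible sizes:*

1. *$\chi(JJ')\le\chi(J)+\chi(J')$ and $\chi(J^T)=\chi(J)$.*
2. *For $\tau>1$, at most $\chi(J)/\log\tau$ singular values of $J$ exceed $\tau$.*
3. *The map $z\mapsto(z,a^Tz)$ has $\chi=\frac12\log(1+\|a\|^2)$.*

*Proof.* The product of the $j$ largest singular values of $J$ is the norm of its $j$-th exterior power. Hence $2^{\chi(J)}=\max_{j\ge0}\|\wedge^jJ\|$, which is submultiplicative. Transposition preserves singular values.

Part 2 follows from the definition. In part 3, one singular value is $\sqrt{1+\|a\|^2}$ and the others are 1. ∎

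In particular, computing $\alpha u+\beta v$ from two words $u$ and $v$ has expansion at most $\frac12\log(1+\alpha^2+\beta^2)$.

## 3 Algorithms for Transposition

In this section $N$ and $B$ are powers of two. Let $2^m$ be the largest power of two not exceeding $M/2$, and divide the array into *chunks* of $2^m$ consecutive words. An address then consists of a chunk number and an $m$-bit offset.

A *plain pass* reads whole chunks, one or two at a time, processes them in core, and writes whole chunks. It can permute the chunks, rearrange the words within each chunk, or add a multiple of one array to another. It moves $O(n)$ words with $O(n/M)$ seeks.

Transposition permutes the bits of the address. Up to plain passes, any such permutation exchanges a field $u$ of the chunk number with a field $w$ of the offset. The width of these fields is at most

$$\min\{m,\log n-m\}\le\log\mu+2.$$

The exchange is the sequence $u\leftarrow u\oplus w$, $w\leftarrow w\oplus u$, $u\leftarrow u\oplus w$, where $\oplus$ is bitwise addition modulo 2. The middle operation is a plain pass. It therefore suffices to implement $u\leftarrow u\oplus w$, which we call a *shear*.

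### 3.1 Transposition using moves alone

---

**Algorithm 3.1.** *A shear of width $f$*

Using plain passes, make $u$ the lowest $f$ bits of the chunk number and $w$ the highest $f$ bits of the offset. The array now consists of groups of $2^f$ chunks, and each chunk consists of $2^f$ pieces.

**for** each group, and each $u\in\{0,1\}^f$ **do**

&emsp;Assemble in core the chunk whose $w$-th piece is the $w$-th piece of chunk $u\oplus w$, in one of two ways:

&emsp;&emsp;*Short runs:* seek to each of the $2^f$ pieces and read it.

&emsp;&emsp;*Long runs:* read the whole group, skipping the unwanted words.

&emsp;Write the assembled chunk.

**endfor**

Restore the order of the bits using plain passes.

---

**I/O and seek complexities.** Short runs require $2^{m-f}\ge B$, and cost $O(n)$ words and $O(2^fn/M)$ seeks. Long runs cost $O(2^fn)$ words and $O(n/M)$ seeks.

Let $r=Y/X$, and choose the kind of runs and a width $\lambda$ as follows.

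- If $D\le SM$, use short runs, and let $\lambda=\min\{\lfloor\log2r\rfloor,\ m-\log B\}$. Here $r\le M/B$, so $\lambda\ge\max\{1,\log r-2\}$.
- If $D>SM$, use long runs, and let $\lambda=\lfloor\log2r\rfloor$.

In both cases $\lambda\ge\frac14\log 2r$.

Call a cost of $(n/X)D$ words and $(n/X)S$ seeks a *unit*. The budget consists of $X/n$ units. A plain pass costs $O(1)$ units, and so does a shear of width at most $\lambda$.

A shear of width $f$ splits into $\lceil f/\lambda\rceil$ such shears. Thus transposition costs $O(K)$ units, which proves Theorem 2(a).

**Remark.** The same algorithm converts between row major order and a layout of contiguous square tiles whose side is a power of two. With $D=SM$, it costs as much as $O(1+\log(N^2/M))=O(N/\sqrt M)$ plain passes. Hence the tiled multiplication of [11, Algorithm 1.2] can be run on row major matrices with $O(N^3/\sqrt M)$ words moved and $O(N^3/M^{3/2})$ seeks. Its data locality ratio is then $\Theta(M/B)$.

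### 3.2 Transposition in $k$ passes

Let $a=\lfloor km/(k+1)\rfloor$. If $M\ge2B^2$, then $2^a\ge B$.

Consider two layouts that differ by a permutation of the address bits. Suppose that at most $m$ index bits occur among the lowest $a$ positions of one layout or the other. For every setting of the remaining bits, read the corresponding entries and write them in the second layout. Both the reading and the writing are done in pieces of $2^a$ consecutive words.

Such a pass can replace $m-a$ of the lowest $a$ bits. Since $a\le k(m-a)$, transposition takes at most $k$ passes.

**I/O and seek complexities.** At most $2kn$ words are moved, and the number of seeks is at most $2kn/2^a\le16kn/M^{k/(k+1)}$. This is the upper bound in Theorem 3.

### 3.3 An asymptotic improvement using additions

The idea in this subsection is due to [12]. That includes the use of triples and their intersections, the side wires that carry other data, and the exchange in three stages. We give a self-contained version suited to our model.

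Divide each of $u$ and $w$ into 46 subfields of width $f'$. For a $46\times46$ matrix $A$ over $\mathbb F_2$, let $\Gamma_A$ be the rearrangement

$$(u,w)\mapsto(u\oplus Aw,\ w).$$

It acts linearly on real arrays, and $\Gamma_A\Gamma_{A'}=\Gamma_{A+A'}$. The required shear is $\Gamma_{I_{46}}$.

An invertible linear change of $u$, or of $w$, is a plain pass. Conjugating by such changes turns $\Gamma_A$ into $\Gamma_{VAV'}$ for any invertible $V$ and $V'$. Therefore $\Gamma_A$ can be applied with $\operatorname{rank}A$ shears of width $f'$ and $O(1)$ plain passes. We refer to a shear of width $f'$ as a *call*.

Treated separately, each array needs 46 calls. We show that many arrays treated together need fewer on average.

Let $I$ be the diagonal projector onto the first 16 coordinates. For each of the 560 triples $T\subset\{1,\dots,16\}$, let $\pi_T=\mathbf 1_T\mathbf 1_T^{\,\top}$, where $\mathbf 1_T$ is the indicator vector of $T$. Write $T\sim T'$ if $|T\cap T'|$ is even. Each $T$ has $286+39=325$ such partners.

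Over $\mathbb F_2$, the matrix $\pi_T$ is an idempotent of rank one, and $\pi_T\pi_{T'}=0$ when $T\sim T'$. Hence

$$\operatorname{rank}(I+\pi_T)=15,\qquad \operatorname{rank}(I+\pi_T+\pi_{T'})=14\quad(T\sim T').$$

Over the reals, let $e_{TT'}=(|T\cap T'|-1)/2$. This is 1 when $T=T'$, and 0 when the triples share exactly one element. So, for any real arrays $p_{T'}$,

$$\sum_{T'}e_{TT'}\,p_{T'}-\sum_{T'\sim T}e_{TT'}\,p_{T'}=p_T. \tag{3.1}$$

---

**Algorithm 3.2.** *One stage*

**Input:** A sign $\sigma$; arrays $x_T$ and $y_T$ for every triple; an array $z_{TT'}$ for every ordered pair $T\sim T'$.

**Output:** The arrays $\Gamma_{I+\pi_T}x_T$, $\ \Gamma_{I+\pi_T}(y_T+\sigma\Gamma_{\pi_T}x_T)$ and $\Gamma_Iz_{TT'}$, respectively.

Each line is executed for all values of its indices. The arrays $g_1,\dots,g_{16}$ are temporary.

1. $y_T\leftarrow y_T+\sigma\sum_{T'\sim T}e_{TT'}z_{TT'}$
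2. $z_{TT'}\leftarrow\Gamma_{\pi_{T'}}z_{TT'}+x_{T'}$
3. $x_T\leftarrow\Gamma_{I+\pi_T}x_T$
4. $g_i\leftarrow\Gamma_I\sum_{T\ni i}x_T$
5. $y_T\leftarrow\Gamma_{I+\pi_T}\big(y_T+\frac\sigma2\sum_{i\in T}g_i-\frac\sigma6\sum_{i=1}^{16}g_i\big)$
6. $z_{TT'}\leftarrow\Gamma_{I+\pi_T+\pi_{T'}}z_{TT'}$
7. $y_T\leftarrow y_T-\sigma\sum_{T'\sim T}e_{TT'}z_{TT'}$
8. $z_{TT'}\leftarrow\Gamma_{\pi_T}z_{TT'}-x_{T'}$

---

*Proof of correctness.* Let a superscript 0 denote initial values, and put $p_T=\Gamma_{\pi_T}x_T^0$. After line 4 we have $g_i=\sum_{T\ni i}p_T$. So after line 5,

$$y_T=\Gamma_{I+\pi_T}\Big(y_T^0+\sigma\sum_{T'\sim T}e_{TT'}z^0_{TT'}+\sigma\sum_{T'}e_{TT'}p_{T'}\Big).$$

After line 6 we have $z_{TT'}=\Gamma_{I+\pi_T}(z^0_{TT'}+p_{T'})$. By (3.1), line 7 gives the stated value of $y_T$. Line 8 gives $\Gamma_I(z^0_{TT'}+p_{T'})-\Gamma_Ip_{T'}=\Gamma_Iz^0_{TT'}$. ∎

A stage makes 15 calls on each $x_T$ and each $y_T$. It makes $1+14+1=16$ calls on each $z_{TT'}$, and 256 calls on the temporary arrays in all.

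Now write $I_{46}=\Pi_0+\Pi_1+\Pi_2+\Pi_3$, where the terms are disjoint diagonal projectors of ranks 1, 15, 15 and 15. Let $\gamma=\Gamma_{\Pi_0}$, so that $\gamma^2$ is the identity.

For each $T$ and each $j\in\{1,2,3\}$, some change of basis takes the pair $(\pi_T,\,I+\pi_T)$ to $(\Pi_0,\Pi_j)$. The net effect of a stage on $(x_T,y_T)$ involves no other array, so each such pair may be conjugated separately. A stage then performs

$$(x,y)\mapsto\Gamma_{\Pi_j}(x,\ y+\sigma\gamma x)$$

on all 560 pairs.

Run three stages, with $j=1,2,3$ and $\sigma=1,-1,1$, exchanging the roles of $x$ and $y$ in the second. Apart from the commuting factors $\Gamma_{\Pi_j}$, the effect is

$$(x,y)\mapsto(x,\ y+\gamma x)\mapsto(-\gamma y,\ y+\gamma x)\mapsto(-\gamma y,\ \gamma x).$$

After an exchange and a change of sign, both arrays have undergone $\Gamma_{I_{46}}$, with only 45 calls each.

Use different $z$ arrays in the three stages, and complete each of them with 30 more calls. This accounts for $1120+3\cdot560\cdot325<2^{20}$ arrays. Treating the remaining arrays directly, we can shear $2^{20}$ arrays with

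$$46\cdot2^{20}-1120+768=46\cdot2^{20}-352$$

calls.

**I/O and seek complexities.** Consider a shear of width $f$ on an array whose chunk number has at least 20 bits outside $u$. This condition can be ensured at the outset by shearing up to 20 bits directly.

If $f\le46\lambda$, use Algorithm 3.1. Otherwise let $f'=\lfloor f/46\rfloor$, and shear the $f-46f'$ leftover bits directly. Split the array into $2^{20}$ arrays according to 20 spare bits, and apply the above procedure, making the calls recursively. Each call has at least $45f'\ge20$ spare bits.

The cost of a pass is proportional to the size of its array. The number $F(f)$ of units therefore satisfies

$$F(f)\le\beta\,F(\lfloor f/46\rfloor)+O(1),\qquad\beta=46-352/2^{20}.$$

Since $\log_{46}\beta<1-10^{-6}$, transposition costs $O(K^\theta)$ units.

All arithmetic consists of updates $x\leftarrow x+\alpha y$ on two chunks, with $|\alpha|\le1$, and changes of sign. Such a step has norm less than 2, and expansion less than 1 for each pair of words read. All other steps only move or discard words. This proves Theorem 2(b).

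## 4 Lower Bounds

We consider, more generally, an algorithm that computes $x\mapsto Ux$ for an orthogonal matrix $U$ of order $n$. Fix a regular input, and let $hn$ be the expansion on it.

### 4.1 Handovers and distances

An *ownership scheme* consists of an undirected graph and an assignment of every cell, at every moment, to a node of the graph. It must satisfy two conditions.

- All cells involved in a step have the same owner during that step.
- Between steps, a cell changes its owner only along an edge.

Each change of owner of one cell is a *handover*. A handover is *dead* if the next step discards the contents of that cell, and *live* otherwise.

Let $s_i$ be the first owner of input cell $i$, and let $t_j$ be the last owner of output cell $j$. Give the pair $(i,j)$ the weight $U_{ji}^2$, so that the total weight is $n$. For an integer $\rho\ge1$, call the pair *far* if $\operatorname{dist}(s_i,t_j)\ge\rho$.

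**Lemma 4.1.** *(a) If the far pairs have weight at least $3n/4$, and there are at most $W$ handovers, where $W>0$, then*

$$\rho\,n\le8\cdot2^{32(h+1)}\,W.$$

*(b) If $h=0$, then the number of live handovers is at least $\rho$ times the weight of the far pairs.*

*Proof.* Let $J_1,\dots,J_q$ be the Jacobians of the steps, extended by the identity to all the cells in use. Let $E_{\rm in}$ and $E_{\rm out}$ embed $\mathbb R^n$ into the input and output cells. By the chain rule,

$$E_{\rm out}^TJ_q\cdots J_1E_{\rm in}=U.$$

*A conservation law.* For $x\in\mathbb R^n$ and $0\le t\le q$, define

$$z_t=J_t\cdots J_1E_{\rm in}\,x,\qquad y_t=J_{t+1}^T\cdots J_q^TE_{\rm out}\,Ux.$$

Call $z_t(c)\,y_t(c)$ the *charge* of cell $c$ at time $t$.

At time 0, input cell $j$ has charge $x_j(U^TUx)_j=x_j^2$, and the other cells have none. At time $q$, output cell $j$ has charge $(Ux)_j^2$, and the other cells have none.

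Since $z_t=J_tz_{t-1}$ and $y_{t-1}=J_t^Ty_t$, a step preserves the total charge of the cells involved in it, and does not alter the other charges. Thus charge passes between nodes only by handovers.

Suppose that handover $e$ takes cell $c$ from node $e^-$ to node $e^+$ at time $t$. Define matrices $R$ and $R'$, with one row for each handover, by $(Rx)_e=z_t(c)$ and $(R'x)_e=y_t(c)$. For every real function $\phi$ on the nodes, conservation of charge gives

$$\sum_j\phi(t_j)(Ux)_j^2-\sum_j\phi(s_j)x_j^2=\sum_e\big(\phi(e^+)-\phi(e^-)\big)(Rx)_e(R'x)_e .$$

Let $P$ be any $n\times n$ matrix. Take $x$ to be its $i$-th column, and take $\phi=\min\{\rho,\operatorname{dist}(s_i,\cdot)\}$. This function lies between 0 and $\rho$, vanishes at $s_i$, and changes by at most 1 along an edge. Summing over $i$, we obtain

$$\rho\sum_{(i,j)\ \rm far}(UP)_{ji}^2-\rho\sum_{i\ne j}P_{ji}^2\ \le\ \sum_{e,i}\big|(RP)_{ei}\big|\,\big|(R'P)_{ei}\big|. \tag{4.1}$$

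*Part (b).* If $h=0$, then every $J_t$ is a contraction. So every row of $R$ and of $R'$ has norm at most 1. The row of $R'$ that belongs to a dead handover is zero. Take $P$ to be the identity in (4.1), and apply the Cauchy–Schwarz inequality to each row.

*Part (a).* Now the rows may be very long. We show that only a few directions are responsible for this.

Let $\delta=\sqrt{n/W}$. Evaluate $z_0,z_1,\dots,z_q$ in order, and at every handover append $\delta z_t(c)$ as a new coordinate. At the end, keep only the appended coordinates. This factorises $\delta R$ into the matrices $J_t$, at most $W$ appending maps, an embedding and a projection. By Lemma 2.1,

$$\chi(\delta R)\le hn+\tfrac W2\log(1+n/W)\le(h+1)n.$$

The same argument, applied to $y_q,y_{q-1},\dots,y_0$, gives $\chi(\delta R')\le(h+1)n$.

Put $\tau=2^{16(h+1)}$. Each of $\delta R$ and $\delta R'$ has at most $n/16$ singular values above $\tau$. Let $P$ be the orthogonal projector onto the orthogonal complement of all the corresponding right singular vectors. Then

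$$\|I_n-P\|_F^2\le n/8,\qquad \|RP\|_F^2,\ \|R'P\|_F^2\le n\tau^2/\delta^2=W\tau^2 .$$

Hence the right side of (4.1) is at most $W\tau^2$.

On the left side, $\sum_{i\ne j}P_{ji}^2\le n/8$. Also $\|UP-U\|_F^2\le n/8$, so

$$\sum_{(i,j)\ \rm far}(UP)_{ji}^2\ge\big(\sqrt{3n/4}-\sqrt{n/8}\big)^2\ge n/4 .$$

Therefore $\rho n/8\le W\tau^2$. ∎

### 4.2 The trade-off between seeks and data movement

Call $U$ *$\nu$-spread*, where $\nu\ge1$, if every submatrix formed by at most $M$ consecutive rows and at most $M$ consecutive columns has squared Frobenius norm at most $M/\nu$.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, if $U$ is $\nu$-spread and the algorithm meets the budget $(D,S)$, then $X\ge n$ and*

$$X\ge c\,2^{-32h}\,n\Big(1+\frac{\log\nu}{\log(2Y/X)}\Big).$$

*Proof.* Every input word must be read, so $D\ge n$.

Each run meets the blocks of the input in at most one stretch of consecutive I/Os. The output depends on the input only through the contents of the main memory at the ends of these stretches. Hence $n=\operatorname{rank}U\le SM$, and so $X\ge n$.

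*Pages and visits.* Let $L=B\lceil D/(SB)\rceil$, so that $D/S\le L\le2D/S$. Divide the disk into *pages* of $L$ cells. A *visit* is a maximal part of a run that stays within one page.

A run that moves $d$ words meets at most $d/L+2$ pages. So there are at most $3S$ visits. Put

$$b=\min\{L,M\},\qquad\ell=\max\{L,M\}/b.$$

Then $Sb\le2X$ and $\ell\le2Y/X$.

*The ownership scheme.* The main memory has its own owner, and so does each page.

- At the start of a visit, whichever of the page and the main memory is smaller is handed to the owner of the other. It is handed back at the end of the visit.
- After every $\lceil M/b\rceil$ visits, the main memory is handed to a new node.
- After every $\lceil L/b\rceil$ visits to a page, that page is handed to a new node.

Join two nodes when a handover occurs between them. Every node has degree at most $\Delta=\ell+3$.

The three rules cause on average at most $2b$, $b$ and $b$ handovers per visit. So the number of handovers is at most $12Sb\le24X$.

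*Most of the weight is far.* Cut the input into intervals of length at most $M$, each lying within one page. This can be done with at most

$$n/M+n/L+2\le4\ell n/M$$

intervals.

At most $\Delta^\rho$ nodes are at distance less than $\rho$ from the first owner of a given interval. Each of them is the last owner of at most one page, and a page is covered by at most $\Delta$ intervals of length $M$. The pairs that are not far therefore have weight at most

$$\frac{4\ell n}M\cdot\Delta^{\rho+1}\cdot\frac M\nu\le\frac{4n\Delta^{\rho+2}}\nu .$$

Take $\rho=\lfloor\log\nu/\log\Delta\rfloor-4$. If $\rho\ge1$, this weight is at most $4n/\Delta^2\le n/4$, and Lemma 4.1(a) applies with $W=24X$. Whether or not $\rho\ge1$, we get

$$n\,\frac{\log\nu}{\log\Delta}\le5n+192\cdot2^{32(h+1)}X.$$

Finally, $n\le X$ and $\log\Delta\le3\log(2Y/X)$. ∎

**Proof of Theorem 1.** Any $M$ consecutive input entries lie in at most $M/N+2$ rows of the given matrix. Any $M$ consecutive output entries come from at most $M/N+2$ of its columns. The two sets therefore share at most

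$$(M/N+2)^2\le2M^2/n+8\le10M/\mu$$

entries, and trivially at most $M$. So transposition is $\max\{1,\mu/10\}$-spread. Apply Theorem 4.2, noting that a constant factor in $\mu$ changes $K$ by only a constant factor. ∎

### 4.3 The data locality ratio

**Proof of the lower bound in Theorem 3.** The constants in this proof depend on $k$ and $\varepsilon$. Let $D$ and $S$ be the actual costs, and define $L$, pages and visits as above.

Since $SM\ge n$, we have $L\le(4k+4)M\le(4k+4)N$. Hence an input page and an output page have $O(1)$ entries in common. Put $\ell=\lceil M/L\rceil=O(M/L)$, and let $g$ be a large integer constant.

We use a more economical ownership scheme.

- For a read, hand the $B$ destination cells to the owner of the page, and hand them back afterwards.
- For a write, hand the destination block to the owner of the main memory, and hand it back afterwards.
- Give the main memory a new owner after every $g\ell$ visits, and give a page a new owner after every $g$ visits to it.

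In the first two rules the outward handovers are dead, so these rules cause at most $D$ live handovers. The third rule causes at most $2\cdot3SL/g\le12D/g$ handovers. Choose $g$ so that the total is at most $(2k+2-\varepsilon/2)n$.

Apply Lemma 4.1(b) with $\rho=2k+2$. It shows that at least $\varepsilon n/(4k+4)$ entries have the first owner of their input page within distance $2k+1$ of the last owner of their output page.

We now count such entries directly. A page node has at most $g+2$ neighbours. A memory node is adjacent to at most two memory nodes and at most $g\ell$ page nodes.

A walk of length at most $2k+1$ that starts at a page node passes from a memory node to a page node at most $k$ times. So there are $O(\ell^k)$ such walks. As there are $O(n/L)$ input pages, the number of entries in question is $O(\ell^kn/L)$.

Comparing the two estimates gives $L=O(\ell^k)=O((M/L)^k)$. Thus $L=O(M^{k/(k+1)})$, and

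$$S\ge D/L\ge n/L=\Omega\big(n/M^{k/(k+1)}\big).\qquad∎$$

### 4.4 I/O complexity

An algorithm that makes $Q$ I/Os meets the budget $(QB,Q)$. For this budget, $X=QB$ and $K=K_0$. Let $p=QB/n\ge1$ be the number of passes. Theorem 1 becomes

$$p\,2^{32h}\ge cK_0. \tag{4.2}$$

Together with Theorem 2, this gives Table 1.

**Corollary 4.3.** *Consider a transposition algorithm on a regular input.*

1. *If it uses only moves, orthogonal transformations, and $O(n)$ copies, additions and multiplications by bounded constants, then it makes $\Omega(K_0n/B)$ I/Os.*
2. *If its expansion is $O(1)$ per word moved, then it makes $\Omega((n/B)\log(1+K_0))$ I/Os.*
3. *If $M=O(B)$, and the computation between any two consecutive I/Os has a Jacobian of norm $O(1)$, then it makes $\Omega((n/B)\log\log\mu)$ I/Os.*

*Proof.* In part 1 we have $h=O(1)$, and in part 2 we have $h=O(p)$. Both follow from (4.2).

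In part 3, every step has expansion $O(M)=O(B)$, so part 2 applies with $K_0=\Theta(1+\log\mu)$. ∎

The same argument bounds the arithmetic needed for the normalised Fourier transform, a problem that Morgenstern's method does not reach [4].

**Corollary 4.4.** *Let $U$ be an orthogonal matrix of order $n$ whose entries are $O(n^{-1/2})$. Every circuit that computes $x\mapsto Ux$ with gates $\alpha u+\beta v$, where $|\alpha|,|\beta|\le2$, has $\Omega(n\log\log n)$ gates.*

*Proof.* Evaluate a circuit of $G$ gates with $B=1$ and $M=4$. The number of I/Os and the expansion are both $O(G+n)$, and $U$ is $\Omega(n)$-spread. With $g=1+G/n$, Theorem 4.2 gives $g\,2^{O(g)}=\Omega(\log n)$. ∎

The normalised complex Fourier transform is covered by separating real and imaginary parts.

## Conclusions

For algorithms of expansion $O(N^2)$, the cost of transposition is governed by a single relation that is symmetric in $D$ and $SM$. These algorithms may apply any number of rotators and Householders to the entries, yet they gain at most a constant factor over algorithms that only move them. This determines, for that class, the price of the larger data locality ratios asked about in [11].

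More arithmetic does help, but a saving by a large factor $F$ requires expansion $\Omega(N^2\log F)$. With constant expansion per word moved, the number of passes lies between $\Omega(\log(1+K_0))$ and $O(K_0^{1-10^{-6}})$. We have not closed this gap. Nor have we settled whether algorithms of unlimited expansion, or algorithms over finite fields, can transpose in a constant number of passes.
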